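# How Far Symmetric Submodular Functions of Bounded Degree Are from Nonnegative Cut Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The degree of a set function is its degree as a multilinear polynomial. Consider symmetric submodular functions that vanish on the empty set. Fujishige and Patkar (2001) showed that those of degree at most 2 are cut capacity functions of nonnegative graphs. Yamaguchi (2014) showed that those of degree at most $k$ are realized by hyperedges of size at most $k$ with signed capacities. He also gave four conditions that are necessary, but not sufficient, for a nonnegative realization. We measure how badly these conditions can fail. We construct functions of degree at most $k$ that satisfy all four and are a factor $\Omega(\sqrt{k}/\log^{7/4}k)$ away from every nonnegative hypergraph on the same vertex set, and others that are a factor $\Omega(k^2)$ away from every such graph. Conversely, we prove that every symmetric submodular function of degree at most $k$ that vanishes on the empty set is within a factor $\mathrm{O}(k^{19}\log k)$ of a nonnegative graph cut function. The worst-case gap is therefore $k^{\Theta(1)}$, with no dependence on the number of vertices.

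## 1 Introduction

Cut capacity functions of undirected hypergraphs with nonnegative capacities are symmetric and submodular. How nearly does the converse hold? The known exact answers are organized by the *degree* of a set function, which is the largest order of a nonzero Möbius coefficient. Throughout this section, all functions vanish on the empty set.

Fujishige and Patkar [8] proved that a symmetric submodular function of degree at most 2 is the cut capacity function of a nonnegative graph. Yamaguchi [11] proved that a symmetric function has degree at most $k$ exactly when it is realized by hyperedges of size at most $k$ with capacities of arbitrary sign. For nonnegative capacities he found a further necessary condition: the Möbius coefficients must alternate in sign. An example of degree 4 on five vertices shows that this is still not sufficient. That example leaves open whether the conditions are sufficient up to a moderate factor.

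Approximate realization has been studied in terms of the number $n$ of vertices. Devanur, Dughmi, Schwartz, Sharma and Singh [7] showed that graphs approximate all symmetric submodular functions within a factor $\mathrm{O}(n)$, and that a single hyperedge requires a factor $n/4$. Beideman, Chandrasekaran, Chekuri and Xu [3] showed that hypergraphs can require a factor $\Omega(n^{1/3}/\log^2 n)$. In terms of the degree $k$, these results give the lower bounds $\Omega(k)$ and $\Omega(k^{1/3}/\log^2 k)$, the latter without the sign condition.

In this paper, we raise these bounds to $\Omega(k^2)$ and $\Omega(\sqrt{k}/\log^{7/4}k)$, using functions that meet all of Yamaguchi's conditions (Theorems 3.3 and 3.1). Along the way we show that the sign condition can be imposed on any symmetric submodular function, up to a small additive error, by splitting each vertex into logarithmically many copies (Theorem 3.2).

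We then show that such examples can only be improved polynomially. Every symmetric submodular function of degree at most $k$ is within a factor $k^{\mathrm{O}(1)}$ of a nonnegative graph cut function, however large the ground set is (Theorem 3.4). Thus the theorem of Fujishige and Patkar holds, up to a constant factor, in every fixed degree. For a sum of symmetric submodular terms on at most $k$ vertices each, this would follow by applying [7] to each term. A degree bound provides only a sum with signed terms, and even deciding whether a quartic polynomial is submodular is co-NP-complete [6]. To our knowledge, no bound independent of $n$ was known for any $k\ge4$.

Section 2 fixes notation and states the earlier results that we use. Section 3 states the lower and upper bounds, and Section 4 proves them.

## 2 Preliminaries

### 2.1 Set functions

Let $V$ be a finite set and $f\colon 2^V\to\mathbb{R}$. Following [11], we write the *Möbius coefficients* of $f$ as

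$$f^{(i)}(X)=\sum_{Y\subseteq X}(-1)^{|X\setminus Y|}f(Y)\qquad(|X|=i).$$

The *multilinear extension* of $f$ is $F(y)=\sum_{X\subseteq V}f^{(|X|)}(X)\prod_{v\in X}y_v$, and the *degree* of $f$ is that of $F$. For $y\in[0,1]^V$, the value $F(y)$ is the expectation of $f$ on a random set containing each $v$ independently with probability $y_v$.

The function $f$ is *symmetric* if $f(X)=f(V\setminus X)$ for all $X$. It is *submodular* if all its *second differences*

$$f(X+u+v)-f(X+u)-f(X+v)+f(X)\qquad(u,v\notin X,\ u\ne v)$$

are nonpositive. In that case $\partial_u\partial_vF\le0$ on $[0,1]^V$.

For $k\ge2$, let $\mathcal{S}_k$ be the class of symmetric submodular functions $f$ of degree at most $k$ with $f(\emptyset)=0$, on arbitrary finite ground sets. Such functions are nonnegative and subadditive.

We write $\chi_X$ for the characteristic vector of $X$ and $\mathbf{1}$ for the all-one vector. The letter $C$ denotes an absolute constant whose value may change between occurrences.

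### 2.2 Hypergraphs

A *hypernetwork* on $V$ is a family of hyperedges $E\subseteq V$ with real capacities. Its *cut capacity function* $\kappa$ maps $X$ to the total capacity of the hyperedges meeting both $X$ and $V\setminus X$. It is *nonnegative* if all capacities are, and it is a *network* if all hyperedges have size 2.

For $f\ge\mathbf{0}$ on $V$, let $\rho_{\mathrm{H}}(f)$ be the infimum of the numbers $\Lambda\ge1$ such that some nonnegative hypernetwork on $V$ satisfies

$$f(X)\le\kappa(X)\le\Lambda f(X)\qquad(X\subseteq V).\tag{1}$$

Hyperedges of every size are allowed here, but auxiliary vertices are not. Define $\rho_{\mathrm{G}}(f)$ in the same way using nonnegative networks. Clearly $\rho_{\mathrm{H}}(f)\le\rho_{\mathrm{G}}(f)$.

### 2.3 Previous work

Our starting point is the following three theorems.

**Theorem 2.1** (Fujishige and Patkar [8]). *The cut capacity functions of nonnegative networks are exactly the members of $\mathcal{S}_2$.*

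**Theorem 2.2** (Yamaguchi [11, Theorem 3.2]). *For $k\ge2$, a symmetric function $f$ with $f(\emptyset)=0$ is the cut capacity function of a hypernetwork with hyperedges of size at most $k$ if and only if its degree is at most $k$.*

**Theorem 2.3** (Yamaguchi [11, Theorem 3.3]). *The cut capacity function $f$ of a nonnegative hypernetwork has the following properties:*

(i) $f(\emptyset)=0$;

(ii) $(-1)^if^{(i)}\le\mathbf{0}$ *for all* $i\ge1$;

(iii) $f\ge\mathbf{0}$;

(iv) $f$ *is submodular.*

We call a symmetric function *admissible* if it satisfies (i)–(iv). Our hypergraph lower bound uses three further results. The first is a special case of the main construction of [2].

**Theorem 2.4** (Balcan and Harvey [2]). *Let $K$ be a sufficiently large power of two and $n=K^3$. There is a family $\mathcal{A}$ of $n^3$ subsets of $\{1,\dots,n\}$, each of size $K$, with the following property. For every $\mathcal{B}\subseteq\mathcal{A}$, some matroid gives rank $\mathrm{O}(\log n)$ to all members of $\mathcal{B}$ and rank $K$ to all members of $\mathcal{A}\setminus\mathcal{B}$.*

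**Theorem 2.5** (Buhrman, Cleve, de Wolf and Zalka [4]). *For $0<\eta\le1/3$, a conjunction of at most $n$ literals is approximated within $\eta$, at every Boolean point, by a real polynomial of degree $\mathrm{O}(\sqrt{n\log(1/\eta)})$.*

**Theorem 2.6** (Chen, Khanna and Nagda [5]). *For every nonnegative hypernetwork on $n$ vertices with cut capacity function $\kappa$, there is one on the same vertices with $\mathrm{O}(n\log n)$ hyperedges whose cut capacity function lies between $\kappa/2$ and $3\kappa/2$.*

We also use Markov's inequality for polynomials: if $P$ has degree at most $D$, then $\|P'\|\le2D^2\|P\|$, where $\|\cdot\|$ is the maximum norm on $[0,1]$.

## 3 Results

### 3.1 Admissible functions that are far from cut capacity

The converse of Theorem 2.3 fails by a polynomial factor.

**Theorem 3.1.** *For every sufficiently large $k$, there is an admissible function $f$ of degree at most $k$ with*

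$$\rho_{\mathrm{H}}(f)=\Omega\bigl(\sqrt{k}/\log^{7/4}k\bigr).$$

*For every sufficiently large $N$, there is an admissible function $f$ on $N$ elements with $\rho_{\mathrm{H}}(f)=\Omega(N^{1/3}/\log^{4/3}N)$.*

Condition (ii) is obtained from a general construction.

**Theorem 3.2.** *Let $f\in\mathcal{S}_k$ have a ground set $V$ of size $n\ge2$, and let $0<\eta\le1/2$. There are $m=\mathrm{O}(\log(n/\eta))$, disjoint sets $W_v$ $(v\in V)$ of size $2m$, and an admissible function $f'$ of degree at most $2mk$ on their union, such that*

$$f(X)\le f'(W_X)\le f(X)+\eta\max f\qquad(X\subseteq V),$$

*where $W_X:=\bigcup_{v\in X}W_v$.*

Against graphs, a function of the cardinality alone gives a larger gap.

**Theorem 3.3.** *For all $k\ge2$ and $n\ge k^3$, there is an admissible function $f$ of degree at most $k$ on $n$ elements with $\rho_{\mathrm{G}}(f)=\Omega(k^2)$.*

### 3.2 The limit of such examples

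The next theorem does not need condition (ii).

**Theorem 3.4.** *For every $k\ge2$ and every $f\in\mathcal{S}_k$, we have $\rho_{\mathrm{G}}(f)\le Ck^{19}\log k$.*

**Corollary 3.5.** *As $k\to\infty$, the suprema of $\rho_{\mathrm{H}}$ and of $\rho_{\mathrm{G}}$ over $\mathcal{S}_k$ are both $k^{\Theta(1)}$. The same holds over the admissible members of $\mathcal{S}_k$.*

**Remark 1.** By Theorem 2.2, Theorem 3.4 is also a lower bound on signed realizations. If a symmetric submodular function $f$ with $f(\emptyset)=0$ has $\rho_{\mathrm{G}}(f)\ge\Lambda>1$, then every hypernetwork realizing $f$ has a hyperedge of size $\Omega(\Lambda^{1/20})$. In particular, the quartic counterexample in [11, Remark 2] cannot be amplified to an unbounded gap within any fixed degree.

**Remark 2.** We do not determine the exponents in Corollary 3.5. Up to logarithmic factors, they lie between $1/2$ and $19$ for hypergraphs, and between $2$ and $19$ for graphs. The network in Theorem 3.4 is obtained by duality, and we do not claim an efficient algorithm for finding it.

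## 4 Proofs

### 4.1 Imposing the sign condition (Proofs of Theorems 3.2 and 3.1)

*Proof of Theorem 3.2.* Put $\mu:=\max f$ and $W:=W_V$. Choose an odd $m=\mathrm{O}(\log(n/\eta))$ with $8n^3m^22^{-m/2}\le\eta$.

For $Y\subseteq W$, let $p_v(Y)$ be the probability that $Y$ contains a majority of a uniformly random $m$-subset of $W_v$. This function is nondecreasing, with $p_v(\emptyset)=0$ and $p_v(W\setminus Y)=1-p_v(Y)$. Its Möbius coefficient at $T\subseteq W_v$ vanishes if $|T|<m/2$. That coefficient always has absolute value at most 1, because the coefficient of a majority function has absolute value at most $2^{|T|}$, and the random subset contains $T$ with probability at most $2^{-|T|}$.

Define $f_1(Y):=F((p_v(Y))_{v\in V})$. It is symmetric, takes values in $[0,\mu]$, and satisfies $f_1(W_X)=f(X)$. Let $T\subseteq W$ be nonempty, and let $S$ be the set of $v$ such that $T$ meets $W_v$. The coefficient of $f_1$ at $T$ is $f^{(|S|)}(S)$ times the product, over $v\in S$, of the coefficients of $p_v$ at $T\cap W_v$. Hence it has absolute value at most $2^{|S|}\mu$, and it vanishes unless $|S|\le k$ and $|T|\ge m|S|/2$.

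For $1\le|S|\le k$, let

$$\pi_S(Y):=|Y\cap W_S|\bmod2,\qquad a_S:=2^{|S|+1-m|S|/2}\mu.$$

The function $\pi_S$ is symmetric because $|W_S|$ is even. Its coefficient at $T$ is $(-2)^{|T|-1}$ if $\emptyset\ne T\subseteq W_S$, and is zero otherwise. Since $a_S2^{|T|-1}\ge2^{|S|}\mu$ whenever $|T|\ge m|S|/2$, the function $f_1+\sum_Sa_S\pi_S$ satisfies (ii). Moreover,

$$a:=\sum_Sa_S\le2\mu\sum_{i\ge1}(2n2^{-m/2})^i\le8n2^{-m/2}\mu.$$

Now set

$$f'(Y):=f_1(Y)+\sum_Sa_S\pi_S(Y)+a\,|Y|\,|W\setminus Y|+\mu\sum_{v\in V}|Y\cap W_v|\,|W_v\setminus Y|.$$

The last two terms are cut capacity functions of nonnegative networks, so (ii) still holds. The function $f'$ is symmetric, vanishes at $\emptyset$, and has degree at most $2mk$.

We check submodularity. The second differences of the second term are at most $2a$, and those of the third equal $-2a$. For two elements in different blocks, the second differences of $f_1$ are nonpositive, since $\partial_u\partial_vF\le0$ and the $p_v$ are nondecreasing, while those of the last term vanish. For two elements in the same block, those of $f_1$ are at most $2\mu$, and those of the last term equal $-2\mu$. Thus $f'$ is admissible.

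Finally, the second and fourth terms vanish at $W_X$, and the third is at most $a(nm)^2\le\eta\mu$. $\square$

The counting step in the next proof follows the known route from the Balcan–Harvey matroids to inapproximability by functions with short descriptions [2, 3, 7]. We first lower the degree and then apply Theorem 3.2. The degree reduction uses the fact that a greedy scan accepts few elements, an idea also used in quantum query algorithms [9].

*Proof of Theorem 3.1.* Take $K$, $n$ and $\mathcal{A}$ from Theorem 2.4, and fix $\mathcal{B}\subseteq\mathcal{A}$. Let $r$ be the rank function of the corresponding matroid, truncated at rank $K$.

Run the greedy algorithm on a set $X$ in the order $1,\dots,n$. It returns a given independent set $I$ exactly when $X\supseteq I$ and $X$ avoids every $e\notin I$ for which $(I\cap\{1,\dots,e-1\})+e$ is independent. Hence $r$ is a sum of at most $(n+1)^K$ conjunctions, each with a coefficient in $[0,K]$.

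Put $\delta:=(n+1)^{-2}$. Approximate each conjunction within $\delta/(2K(n+1)^K)$ by Theorem 2.5, and subtract the value of the resulting sum at $\emptyset$. This gives a function $\tilde r$ of degree $\mathrm{O}(\sqrt{nK\log n})$ with $\tilde r(\emptyset)=0$ and $|\tilde r-r|\le\delta$.

Let $V:=\{1,\dots,n\}+z$ for a new element $z$. Define $g(X):=r(X)$ if $z\notin X$, and $g(X):=r(V\setminus X)$ otherwise. Extending $r$ by the value $K$ on all sets containing $z$ preserves submodularity, and gives $g(X)=r(X)+r(V\setminus X)-K$. So $g$ is symmetric and submodular.

Define $\tilde g$ from $\tilde r$ by the same two cases. This raises the degree by at most one, and the second differences of $\tilde g$ are at most $4\delta$. Therefore

$$f(X):=\tilde g(X)+2\delta\,|X|\,|V\setminus X|$$

is symmetric and submodular, vanishes at $\emptyset$, and is within $\delta+1/2$ of $g$.

Apply Theorem 3.2 with $\eta=1/(4K+4)$. We obtain an admissible function $f_{\mathcal{B}}$ of degree $\mathrm{O}(K^2\log^{3/2}K)$ on $\mathrm{O}(K^3\log K)$ elements, with $|f_{\mathcal{B}}(W_A)-r(A)|\le1$ for all $A\in\mathcal{A}$.

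Suppose that $\rho_{\mathrm{H}}(f_{\mathcal{B}})<\Lambda$ for every $\mathcal{B}$. Take a hypernetwork satisfying (1) for $f_{\mathcal{B}}$, and merge each block $W_v$ into one vertex. Reduce it to at most $s=\mathrm{O}(n\log n)$ hyperedges by Theorem 2.6. Then cap each capacity at $K$ and round it down to a multiple of $1/s$. The resulting hypernetwork on $V$ has cut capacity at most $C\Lambda\log n$ on $\mathcal{B}$, and at least $(K-1)/2-1$ on $\mathcal{A}\setminus\mathcal{B}$.

There are at most $(2^{n+1}(Ks+1))^s=2^{\mathrm{O}(n^2\log n)}$ possible results, but $2^{n^3}$ choices of $\mathcal{B}$. So two different choices give the same hypernetwork. A set in their symmetric difference shows that $\Lambda=\Omega(K/\log K)$.

The first assertion follows by taking $K=\Theta(\sqrt{k}/\log^{3/4}k)$. For the second, take $K=\Theta((N/\log N)^{1/3})$ and add elements on which the function does not depend. These preserve admissibility and can be merged into $W_z$ in the argument above. $\square$

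### 4.2 A function of the cardinality (Proof of Theorem 3.3)

Let $\ell:=\lfloor(k-2)/6\rfloor+1$, so that $k/12\le\ell\le k/2$. Let $U$ be the rescaled Chebyshev polynomial of degree $\ell-1$ given by

$$U\bigl(\sin^2(\omega/2)\bigr)=\frac{\sin\ell\omega}{\ell\sin\omega}.$$

We have $U(0)=1$ and $U(1-x)=\pm U(x)$, and $U(x)^2\le\min\{1,\,1/(4\ell^2x(1-x))\}$ on $(0,1)$. All roots of $U$ are real and at least $\sin^2(\pi/(2\ell))\ge\ell^{-2}$.

Put $P(x):=U(x/(n-2))^6$ and $b:=(n-2)/\ell^2\ge k$. Let $\varphi$ be the polynomial of degree at most $k$ with

$$\varphi(0)=\varphi(n)=0,\qquad\varphi(x+2)-2\varphi(x+1)+\varphi(x)=-P(x).$$

Since $P\ge0$ and $P(n-2-x)=P(x)$, the function $f(X):=\varphi(|X|)$ on $n$ elements belongs to $\mathcal{S}_k$.

We verify (ii). For $i=1$ it follows from $f\ge\mathbf{0}$. For $2\le i\le k$, the number $-f^{(i)}(X)$ is the $(i-2)$-th forward difference of $P$ at 0. This equals the $(i-2)$-th derivative of $P$ at some point of $[0,i-2]$. All roots of $P$ are real and at least $b\ge k$, and $P(0)=1$. So this derivative is zero or has sign $(-1)^i$, as required.

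Solving the recurrence gives, for $j=0,\dots,n$,

$$\varphi(j)=\sum_{a=1}^{n-1}P(a-1)\,\frac{\min\{j,a\}\,(n-\max\{j,a\})}{n}.$$

Markov's inequality gives $P\ge2^{-6}$ on $[0,b/4]$, and hence $\varphi(1)=\frac12\sum_{x=0}^{n-2}P(x)=\Omega(b)$. Also, $P(x)\le\min\{1,(b/x)^3\}$ for $0<x\le(n-2)/2$, and hence

$$\max f\le2\sum_{0\le x\le(n-2)/2}(x+1)P(x)=\mathrm{O}(b^2).$$

If a nonnegative network satisfies (1), then a uniformly random set has expected cut capacity $\frac14\sum_v\kappa(\{v\})\ge n\varphi(1)/4$. Thus $\Lambda\ge n\varphi(1)/(4\max f)=\Omega(n/b)=\Omega(k^2)$. $\square$

### 4.3 Inequalities for polynomials

This subsection prepares for the proof of Theorem 3.4. The first lemma collects standard consequences of Markov's inequality and the Fejér kernel.

**Lemma 4.1.** *Let $P$ be a real univariate polynomial.*

(a) *If $\deg P\le D$ and $D\ge1$, then $\|P\|\le16D^2\int_{1/(8D^2)}^1|P(\theta)|\,d\theta$.*

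(b) *If $0<\delta\le1/72$ and $\deg P\le(72\delta)^{-1/2}$, then*

$$|P(x)|\le C\delta\int_\delta^1|P(\theta)|\,\theta^{-2}\,d\theta\qquad(0\le x\le\delta).$$

(c) *For an integer $r\ge1$ and $0<\eta\le1$, there are polynomials $e_0,e_1$ of degree $\mathrm{O}(\eta^{-1/4}\sqrt r)$ with $e_0(0)=e_1(1)=1$ and $e_0(1)=e_1(0)=0$, such that $e_0,e_1\ge0$ and $e_0+e_1\le\eta$ at the points $2,\dots,r$.*

*Proof.* (a) By Markov's inequality, $|P|\ge\|P\|/2$ on a subinterval of $[0,1]$ of length $1/(4D^2)$. At least half of it lies in the range of integration.

(b) Let $J_D$ be the polynomial of degree $D-1$ with $J_D(\sin^2\omega)=\sin^2(D\omega)/(D^2\sin^2\omega)$. Then $J_D(0)=1$, and $0\le J_D(\theta)\le\min\{1,1/(D^2\theta)\}$ on $(0,1]$. Take $D=\lfloor(72\delta)^{-1/2}\rfloor$. Markov's inequality gives $J_D\ge1/2$ on $[0,\delta]$. Now apply (a) to $PJ_D^2$ with the degree bound $3D$.

(c) Put $m=\lceil(3/\eta)^{1/4}\sqrt r\rceil$ and

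$$e_0(x):=(1-x)^2J_m(x/r)^2,\qquad e_1(x):=x\,J_m((x-1)/r)^2.$$

For $2\le x\le r$, these are at most $r^2/m^4$ and $2r^2/m^4$, respectively. $\square$

We write $\mathbb{E}_\theta$ for expectation when the bits $\xi_1,\dots,\xi_M$ are independent and each equals 1 with probability $\theta$. If $Q(\xi)$ is a polynomial of degree at most $D$, then $\mathbb{E}_\theta Q$ is a polynomial in $\theta$ of degree at most $D$, and

$$\frac{d}{d\theta}\mathbb{E}_\theta Q\,\Big|_{\theta=0}=\sum_{i=1}^M\bigl(Q(\chi_{\{i\}})-Q(\mathbf{0})\bigr).\tag{2}$$

Combining (2) with Markov's inequality is the method of Nisan and Szegedy [10]. The next lemma is a real-valued form of the bound on fractional block sensitivity of Anshu, Ben-David and Kundu [1], and the proof adapts their argument.

**Lemma 4.2.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds with $\varepsilon:=c_0/k^2$. Let $g$ be a nondecreasing multilinear polynomial of degree at most $k$ on $[0,1]^H$. Let $z^0,z^1$ be random points of this cube with $\mathbb{E}z^0_v\le\varepsilon$ and $\mathbb{E}z^1_v\ge1-\varepsilon$ for all $v\in H$. Then*

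$$g(\mathbf{1})-g(\mathbf{0})\le2\,\mathbb{E}\bigl[g(z^1)-g(z^0)\bigr].$$

*Proof.* We may assume that $g(\mathbf{0})=0$ and $g(\mathbf{1})=1$. It suffices to prove $\mathbb{E}g(z^0)\le1/4$, since the same bound for $1-g(\mathbf{1}-\cdot)$ gives $\mathbb{E}g(z^1)\ge3/4$.

Rounding the coordinates of $z^0$ independently preserves both $\mathbb{E}z^0$ and $\mathbb{E}g(z^0)$. By rational approximation, it is then enough to treat $z^0=\chi_B$, where $B$ is uniform in a list $B_1,\dots,B_M$ with $M\ge1/\varepsilon$, and each element lies in at most $r:=\lfloor2\varepsilon M\rfloor$ of these sets.

Take $e_0$ from Lemma 4.1(c) with $\eta=1$. Put $N_v:=\sum_{i\colon v\in B_i}\xi_i$ and $Q(\xi):=g((1-e_0(N_v))_{v\in H})$. Then $Q$ has degree $\mathrm{O}(k\sqrt r)$ and takes values in $[0,1]$ on $\{0,1\}^M$. By (2) and Markov's inequality,

$$M\,\mathbb{E}g(z^0)=\sum_iQ(\chi_{\{i\}})\le Ck^2r\le2Cc_0M.$$

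Choose $c_0\le1/(8C)$. $\square$

### 4.4 Comparing two lists of cuts (Proof of Theorem 3.4)

Fix $f\in\mathcal{S}_k$ on $V$, and keep $\varepsilon=c_0/k^2$. A set *separates* $u$ and $v$ if it contains exactly one of them.

**Proposition 4.3.** *Let $X_1,\dots,X_M$ and $Y_1,\dots,Y_{M'}$ be lists of subsets of $V$. Suppose that every pair of vertices is separated by at least as many $Y_j$ as $X_i$. Then*

$$\sum_if(X_i)\le Ck^{19}\log k\cdot\sum_jf(Y_j).$$

This implies Theorem 3.4. Indeed, by Farkas' lemma, a nonnegative network satisfying (1) exists if $\sum_X\alpha_Xf(X)\le\Lambda\sum_X\beta_Xf(X)$ holds for all $\alpha,\beta\ge\mathbf{0}$ such that every pair is separated by at least as much $\beta$-weight as $\alpha$-weight. Such $(\alpha,\beta)$ form a rational polyhedral cone, so it suffices to check integral weights.

We now fix the two lists. Put $\beta:=\sum_jf(Y_j)$, and let $d(u,v)$ be the number of $X_i$ that separate $u$ and $v$. Sums over $r$ range over $1,2,4,8,\dots$.

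The proof has three steps. Lemmas 4.4 and 4.5 use $\beta$ to bound the interaction between vertices at distance at least $r$, summed over all scales $r$. Lemmas 4.6 and 4.7 do the same for vertices separated at least twice by a random sample of the $X_i$. Finally, $\sum_if(X_i)$ is recovered as a derivative at sampling rate zero. No step loses a factor depending on the number of scales.

For $u\in V$, the polynomial $g_u:=-\partial_uF$ is multilinear and nondecreasing on $[0,1]^V$. For a point $y$ of this cube, let $y[H\leftarrow t]$ be $y$ with all coordinates in $H$ replaced by $t$. Define

$$S_u(y,H):=g_u(y[H\leftarrow1])-g_u(y[H\leftarrow0])\ge0.$$

We use two properties. The first follows from monotonicity. The second follows from the first and Lemma 4.2, applied on the coordinates in $H$ to the points $y'[R\cap H\leftarrow0]$ and $y'[R\cap H\leftarrow1]$.

- **(S1)** $S_u(y,H)$ is nondecreasing in $H$ and does not depend on the coordinates of $y$ in $H$. If two points of the cube agree with $y$ outside $H$, their $g_u$-values differ by at most $S_u(y,H)$.
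- **(S2)** Let $y'$ be a random point of the cube that agrees with $y$ outside $H$. Let $R$ be a random set containing each $v\in H$ with probability at least $1-\varepsilon$. Then $S_u(y,H)\le2\,\mathbb{E}S_u(y',R)$.

**Lemma 4.4.** *Let $Z_1,\dots,Z_K\subseteq V$, and let $h(v)$ be the number of these sets that contain $v$. Put $L:=4k^2$ and*

$$R(u):=\{\,v\mid|h(u)-h(v)|>L\,\},\qquad\Delta:=\sum_{i=1}^Kf(Z_i)-f(Z_1\triangle\cdots\triangle Z_K).$$

*Then $\Delta\ge0$, and $\sum_uS_u(y,R(u))\le Ck^4\Delta$ for every $y\in[0,1]^V$.*

*Proof.* For disjoint $A,B\subseteq V$, define the nonnegative quantities

$$I(A,B):=f(A)+f(B)-f(A\cup B),\qquad w_y(A,B):=-\sum_{u\in A,\,v\in B}\partial_u\partial_vF(y).$$

We first show that

$$w_y(A,B)\le Ck^4I(A,B)\qquad\text{if $y$ vanishes outside $A\cup B$.}\tag{3}$$

Write $y=a^1+b^1$ with $a^1$ supported on $A$ and $b^1$ on $B$. Put $a^0=b^0=\mathbf{0}$, $a^2=\chi_A$ and $b^2=\chi_B$. Then $I(A,B)$ is the sum, over $i,j\in\{1,2\}$, of the integrals over $(s,t)\in[0,1]^2$ of

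$$-\partial_s\partial_t\,F\bigl((1-s)a^{i-1}+sa^i+(1-t)b^{j-1}+tb^j\bigr).$$

Each integrand is nonnegative and has degree at most $k$ in each variable. By Lemma 4.1(a), applied twice, its maximum is at most $Ck^4$ times its integral. In each of the four squares, one corner corresponds to the point $y$. The values of the four integrands at these corners add up to $w_y(A,B)$. This proves (3).

For $j\in\mathbb{Z}$, put $I_j:=I(\{h<j\},\{h>j\})$. By symmetry,

$$I_j=f(\{h\ge j\})+f(\{h\ge j+1\})-f(\{h=j\}).$$

Uncrossing gives $\sum_{j=1}^Kf(\{h\ge j\})\le\sum_if(Z_i)$. The set $Z_1\triangle\cdots\triangle Z_K$ is the union of the odd level sets of $h$, and its complement is the union of the even ones. Subadditivity therefore gives $2f(Z_1\triangle\cdots\triangle Z_K)\le\sum_jf(\{h=j\})$. Hence

$$0\le\sum_jI_j\le2\Delta.\tag{4}$$

Let $m_j$ be the maximum of $w_y(\{h\le j\},\{h>j+L\})$ over $y\in[0,1]^V$, and take a maximizer. For $\xi\in\{0,1\}^L$, multiply its coordinates in $\{h=j+i\}$ by $1-\xi_i$ for $i=1,\dots,L$, and let $Q(\xi)$ be the resulting value of this expression. Then $Q$ has degree at most $k$, and $0\le Q\le m_j=Q(\mathbf{0})$. By (3), $Q(\chi_{\{i\}})\le Ck^4I_{j+i}$. So (2) and Markov's inequality give

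$$Lm_j-Ck^4\sum_{i=1}^LI_{j+i}\le2k^2m_j=\frac L2\,m_j.$$

Summing over $j$ and using (4), we obtain $\sum_jm_j\le Ck^4\Delta$.

Finally, all $u$ with $h(u)=j$ have the same set $R(u)=R_j$, and for every $y$,

$$\sum_{u\colon h(u)=j}S_u(y,R_j)=\int_0^1w_{y[R_j\leftarrow t]}(\{h=j\},R_j)\,dt\le m_j+m_{j-L-1}.$$

Summing over $j$ completes the proof. $\square$

Define

$$H_r(u):=\{\,v\mid d(u,v)\ge r\,\},\qquad\Gamma_r:=\max_{y\in[0,1]^V}\sum_uS_u(y,H_r(u)).$$

**Lemma 4.5.** $\sum_rr\,\Gamma_r\le Ck^{12}\log k\cdot\beta$.

*Proof.* For $\tau>0$, define a random set $Z(\tau)$ as follows. Take each $Y_j$ an independent Poisson number of times with mean $\tau$, form the symmetric difference of all sets taken, and complement the result with probability $1/2$. Put $a(\tau):=\mathbb{E}f(Z(\tau))$. The inequality $\Delta\ge0$ in Lemma 4.4 shows that $0\le a(\tau)\le\tau\beta$.

Apply Lemma 4.4 to $K$ independent copies of $Z(1/r)$. Their symmetric difference is distributed as $Z(K/r)$, so $\mathbb{E}\Delta=Ka(1/r)-a(K/r)$.

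Let $v\in H_r(u)$. At least $r$ of the $Y_j$ separate $u$ and $v$, so each copy separates them with probability at least $(1-e^{-2})/2>2/5$. With probability $1-\mathrm{O}(1/K)$, at least $K/5$ copies do so. Given which copies separate them, $h(u)-h(v)$ is a sum of that many independent uniform signs. Hence $\Pr[v\notin R(u)]=\mathrm{O}(L/\sqrt K)$. This is at most $\varepsilon$ for a suitable $K=2^\nu=\mathrm{O}(k^8)$ independent of $r$. By (S2) and Lemma 4.4,

$$\Gamma_r\le Ck^4\bigl(Ka(1/r)-a(K/r)\bigr).$$

Put $b_j:=2^ja(2^{-j})\in[0,\beta]$ for $j\in\mathbb{Z}$. For $r=2^j$, the last inequality reads $r\,\Gamma_r\le Ck^4K(b_j-b_{j-\nu})$. Every partial sum of $\sum_{j\ge0}(b_j-b_{j-\nu})$ telescopes to at most $\nu\beta$. $\square$

Fix $s\in[0,1]$ and $t\in\{0,1\}$. All estimates below are uniform in $s$ and $t$. For $\xi\in\{0,1\}^M$, let $N(u,v)$ be the sum of $\xi_i$ over those $i$ for which $X_i$ separates $u$ and $v$. We also allow $r=\infty$, with $H_\infty(u):=\emptyset$. Define

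$$D_r(u):=\{\,v\notin H_r(u)\mid N(u,v)\ge2\,\},\qquad y^u_r(v):=\begin{cases}t&(v\notin H_r(u)\text{ and }N(u,v)\ge1)\\ s&(\text{otherwise}),\end{cases}$$

$$\Phi_r(\theta):=\mathbb{E}_\theta\sum_uS_u(y^u_r,D_r(u)).$$

The definition of $\Gamma_r$ uses one point $y$ for all $u$, whereas $y^u_r$ varies with $u$. We reduce the number of distinct points by hashing with the columns of a double-error-correcting BCH code.

Let $q$ be a power of two with $12/\varepsilon\le q<24/\varepsilon$, and let $\mathcal{C}:=\{\,(a,a^3)\mid a\in\mathbb{F}_q\setminus\{0\}\,\}$. Give each index $i$ an independent uniform label $\gamma_i\in\mathcal{C}$, and put

$$\sigma(v):=\sum_{i\colon\xi_i=1,\ v\in X_i}\gamma_i\in\mathbb{F}_q^2.$$

From now on, expectations include the labels. Given $\xi$, the element $\sigma(u)+\sigma(v)$ is a sum of $N(u,v)$ independent labels. Define

$$\tilde D(u):=\{\,v\mid\sigma(u)+\sigma(v)\notin\mathcal{C}\cup\{0\}\,\},\qquad z^u(v):=\begin{cases}t&(\sigma(v)\ne\sigma(u))\\ s&(\sigma(v)=\sigma(u)).\end{cases}$$

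Also put $\tilde D_r(u):=\tilde D(u)\setminus H_r(u)$ and $z^u_r:=z^u[H_r(u)\leftarrow s]$. Then $\tilde D_r(u)\subseteq D_r(u)$, and $z^u_r$ agrees with $y^u_r$ outside $D_r(u)$.

Let $G_r:=q^2\Gamma_r$. If points $p^u$ of the cube depend on $u$ only through $\sigma(u)$, then they take at most $q^2$ values, and so

$$\sum_uS_u(p^u,H_r(u))\le G_r.\tag{5}$$

**Lemma 4.6.** *For every finite $r$, we have $\Phi_\infty\le2\Phi_r+4G_r$ and $\Phi_r\le2\Phi_\infty+4G_r$ on $[0,1]$.*

*Proof.* We claim that a sum of at least two independent labels lies in $\mathcal{C}\cup\{0\}$ with probability at most $\varepsilon$. Condition on all labels but two, say $(a_1,a_1^3)$ and $(a_2,a_2^3)$, and let $(b_1,b_2)$ be the sum of the others. The event requires some $a_3\in\mathbb{F}_q$ with

$$a_1+a_2+a_3=b_1,\qquad a_1^3+a_2^3+a_3^3=b_2.$$

For each $a_3\ne b_1$, eliminating $a_2$ leaves a quadratic equation in $a_1$ with leading coefficient $a_3+b_1\ne0$. For $a_3=b_1$, there are at most $q$ solutions. So the probability is at most $3q/(q-1)^2\le12/q\le\varepsilon$.

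Let $\tilde\Phi_r(\theta):=\mathbb{E}_\theta\sum_uS_u(z^u_r,\tilde D_r(u))$. Using the claim, apply (S1) and (S2) for each fixed $\xi$. This gives $\tilde\Phi_r\le\Phi_r\le2\tilde\Phi_r$, also for $r=\infty$.

For $b\in\{0,1\}$, the points $z^u_r[\tilde D_r(u)\leftarrow b]$ and $z^u[\tilde D(u)\leftarrow b]$ agree outside $H_r(u)$, and the latter depends on $u$ only through $\sigma(u)$. Hence (S1) and (5) give $|\tilde\Phi_r-\tilde\Phi_\infty|\le2G_r$. Both inequalities follow. $\square$

Next we replace these points by polynomials of low degree in $\xi$. For finite $r$, take $e_0,e_1$ from Lemma 4.1(c) with $\eta=\varepsilon$. For $b\in\{0,1\}$, define the point $x^u_{r,b}$ to be $s$ on $H_r(u)$, and elsewhere

$$x^u_{r,b}(v):=s\,e_0(N)+t\,e_1(N)+b\,\bigl(1-e_0(N)-e_1(N)\bigr),\qquad N=N(u,v)<r.$$

This point lies in the cube, agrees with $y^u_r$ outside $D_r(u)$, and is within $\varepsilon$ of $b$ on $D_r(u)$. The functions

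$$A_r(\theta):=\mathbb{E}_\theta\sum_ug_u(x^u_{r,0}),\qquad\psi_r(\theta):=\mathbb{E}_\theta\sum_u\bigl(g_u(x^u_{r,1})-g_u(x^u_{r,0})\bigr)$$

are polynomials of degree $\mathrm{O}(k^{3/2}\sqrt r)$. Choose an absolute constant $c_1\in(0,1/72]$ so that their degrees are at most $(72\delta_r)^{-1/2}$, where $\delta_r:=c_1/(k^3r)$. Since $q^2=\mathrm{O}(k^4)$, Lemma 4.5 gives

$$G:=\sum_r\frac{G_r}{\delta_r}\le Ck^{19}\log k\cdot\beta.\tag{6}$$

**Lemma 4.7.** $\mathcal{J}:=\int_0^1\Phi_\infty(\theta)\,\theta^{-2}\,d\theta\le CG$.

*Proof.* When $\xi$ has at most one nonzero bit, all sets $D_r(u)$ are empty. Hence $\Phi_\infty$ and $\psi_r$ are polynomials divisible by $\theta^2$. In particular, $\mathcal{J}$ is finite.

By (S1) and Lemma 4.2, applied for each fixed $\xi$, we have $0\le\psi_r\le\Phi_r\le2\psi_r$. Apply Lemma 4.1(b) to $\psi_r(\theta)/\theta^2$, and then use Lemma 4.6. For $0<x\le\delta_r$, this gives

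$$\frac{\Phi_r(x)}{x^2}\le C\delta_r\int_{\delta_r}^1\frac{\Phi_\infty(\theta)}{\theta^4}\,d\theta+\frac{CG_r}{\delta_r^2}.$$

Let $0<\lambda\le1$. Using $\Phi_\infty\le2\Phi_r+4G_r$, we obtain, with $C$ independent of $\lambda$,

$$\int_{\lambda\delta_r/2}^{\lambda\delta_r}\frac{\Phi_\infty(x)}{x^2}\,dx\le C\lambda\delta_r^2\int_{\delta_r}^1\frac{\Phi_\infty(\theta)}{\theta^4}\,d\theta+\frac{CG_r}{\lambda\delta_r}.\tag{7}$$

As $r$ varies, the intervals on the left cover $(0,\lambda\delta_1]$. For the remaining interval, note that $\Phi_1=0$, and so $\Phi_\infty\le4G_1$. The integral over $[\lambda\delta_1,1]$ is therefore at most $4G_1/(\lambda\delta_1)$.

Sum (7) over $r$, and use $\sum_{r\colon\delta_r\le\theta}\delta_r^2\le2\theta^2$. The result is

$$\mathcal{J}\le C\lambda\mathcal{J}+CG/\lambda.$$

Choosing the absolute constant $\lambda$ so that $C\lambda\le1/2$ proves the lemma. $\square$

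*Proof of Proposition 4.3.* Let $B_i(u)$ be whichever of $X_i$ and $V\setminus X_i$ does not contain $u$, and put

$$T(s,t):=\sum_i\sum_u\bigl(g_u((s\mathbf{1})[B_i(u)\leftarrow t])-g_u(s\mathbf{1})\bigr).$$

For $X\subseteq V$, integrate the gradient of $F$ along the segments from $\mathbf{0}$ to $\chi_X$ and from $\chi_{V\setminus X}$ to $\mathbf{1}$, and subtract. This gives

$$2f(X)=\int_0^1\sum_{u\in X}S_u(s\mathbf{1},V\setminus X)\,ds.$$

Applying this to every $X_i$ and its complement, we get

$$4\sum_if(X_i)=\int_0^1\bigl(T(s,1)-T(s,0)\bigr)\,ds.$$

By (6), it remains to show that $|T(s,t)|\le CG$ for our fixed $s$ and $t$.

At $\xi=\mathbf{0}$, we have $x^u_{r,0}=s\mathbf{1}$. At $\xi=\chi_{\{i\}}$, we have $x^u_{r,0}=(s\mathbf{1})[B_i(u)\setminus H_r(u)\leftarrow t]$. Thus $A_r(0)$ is independent of $r$. By (2), $A_1'(0)=0$, and $A_r'(0)=T(s,t)$ for $r>M$.

The points $x^u_{r,0}$ and $z^u_r$ both agree with $y^u_r$ outside $D_r(u)$, and $z^u_r$ agrees with $z^u$ outside $H_r(u)$. By (S1) and (5),

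$$\Bigl|A_r(\theta)-\mathbb{E}_\theta\sum_ug_u(z^u)\Bigr|\le\Phi_r(\theta)+G_r.$$

Lemma 4.6 now gives $|A_{2r}-A_r|\le4\Phi_\infty+5G_r+5G_{2r}$. Apply Lemma 4.1(b) to the polynomial $(A_{2r}(\theta)-A_r(\theta))/\theta$, with $\delta=\delta_{2r}$ and $x=0$:

$$|A_{2r}'(0)-A_r'(0)|\le C\delta_{2r}\int_{\delta_{2r}}^1\frac{\Phi_\infty(\theta)}{\theta^3}\,d\theta+\frac{C(G_r+G_{2r})}{\delta_{2r}}.$$

Sum over $r$, and use $\sum_{r\colon\delta_r\le\theta}\delta_r\le2\theta$ and Lemma 4.7. We conclude that $|T(s,t)|\le C\mathcal{J}+CG\le CG$. $\square$

This completes the proof of Theorem 3.4. Corollary 3.5 follows from Theorems 3.1 and 3.4, together with $\rho_{\mathrm{H}}\le\rho_{\mathrm{G}}$.
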